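# Online Multivariate Changepoint Detection on Light-Tailed, Rapidly Mixing Streams: A Universal Limit Law for the Convex Hull

Claude

*Autonomous unpublished manuscript*

## Abstract

For exponential family models, the likelihood ratio test for a change in a $p$-dimensional stream can be computed exactly from the vertices of a convex hull of cumulative sums. For $p\ge2$, the available guarantee on the number of vertices concerns only its mean, and needs exchangeable data in general position. We find the limit distribution of this number without either condition. We fix $p$ and assume that the stream is stationary, that it mixes at a stretched exponential rate, and that its sums can be coupled to a non-degenerate Brownian motion with polylogarithmic error. This covers light-tailed i.i.d., vector ARMA and hidden Markov data, under standard conditions. After $n$ observations, the number of vertices is $\frac{2}{p!}\log^p n$ plus an asymptotically Gaussian term of order $\log^{p-1/2}n$. The limiting variance is positive and depends only on $p$. On such streams, and in every fixed dimension, the MdFOCuS algorithm with a polynomial-time hull routine has polylogarithmic cost at every iteration with high probability. A variant maintains its candidates in linear expected total time.

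## 1 Introduction

Online changepoint detection requires a test to be updated each time an observation arrives. The likelihood ratio test maximises over all past locations of the change, so its direct evaluation slows down as the stream grows. Functional pruning discards the locations that can never be optimal again. It underlies the univariate FOCuS algorithm (Romano et al., 2023) and the multivariate MdFOCuS algorithm (Pishchagina et al., 2025), both now available as general-purpose software (Romano et al., 2026).

Pishchagina et al. (2025) showed that the locations to keep are the vertices of a convex hull in dimension $p+1$. Using a formula of Kabluchko et al. (2017), they found that the expected number of vertices is asymptotic to $\frac2{p!}\log^pn$ for continuous i.i.d. data. This leaves three questions.

First, does the count survive discreteness and serial dependence? Their own application has integer data in which dependence is expected, and autocorrelation is an active concern for these methods (Fan et al., 2026). Second, how far can the count be from its mean? Third, is MdFOCuS itself quasi-linear? They observed this empirically, and proved a bound of $\mathcal O(n\log^{p+1}n)$ for a slower variant when $p\le3$.

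The expectation formulas of Baxter (1961), Barndorff-Nielsen and Baxter (1963) and Kabluchko et al. (2017) come from permuting the increments, so they need exchangeability. Recent work drops general position for i.i.d. increments, for the mean number of edges in the plane (arXiv:2612.14143) and for absorption probabilities (Kabluchko, 2026). For $p=1$ and continuous i.i.d. data, the number of edges of the upper hull has the law of the number of cycles of a random permutation, and is thus asymptotically normal (Sparre Andersen, 1954; Steele, 2002). Limit laws are also known for perimeter and area (Wade and Xu, 2015).

In this paper we answer the three questions for light-tailed, rapidly mixing streams, in every fixed dimension. Our main result is a central limit theorem for the number of vertices, in which neither the centring nor the variance depends on the law of the stream. The proof shows that, up to a negligible error, the multivariate count is a weighted average of univariate counts for the projections of one Brownian path.

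Section 2 gives the setting. Section 3 states the results on the number of candidates and outlines the argument. Section 4 draws the computational consequences. Proofs are in the Supplementary Material.

## 2 Problem Set-up

### 2.1 Changepoint candidates

Let $x_1,x_2,\ldots\in\mathbb R^p$ be the sufficient statistics of the observations, and put
$$S_\tau=\sum_{t=1}^\tau x_t,\qquad P(\tau)=(\tau,S_\tau).$$
In an exponential family with fixed pre-change and post-change parameters, the log-likelihood of a change at $\tau$ is an affine function of $P(\tau)$. Its maximum is therefore attained at a vertex of the convex hull of these points. This remains true after maximising over the parameters, with or without sparsity constraints (Pishchagina et al., 2025, Theorem 5).

We write $V[n_1,n_2]$ for the number of vertices of the hull of $P(n_1),\ldots,P(n_2)$, and $V_n=V[0,n]$. Using the indices $1,\ldots,n-1$ instead changes none of our results.

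### 2.2 Assumptions on the data

The data need not follow the model used in the test.

**Assumption 1.** There are $\bar x\in\mathbb R^p$, a positive definite matrix $\Sigma$ and $a>0$ with the following property. For each $n$, the stream can be coupled with a standard Brownian motion $B$ in $\mathbb R^p$ so that, for every $K$,
$$\mathbb P\Big(\max_{t\le n}|S_t-t\bar x-\Sigma^{1/2}B_t|>\log^an\Big)=\mathcal O(n^{-K}).$$

**Assumption 2.** The stream is stationary, and its strong mixing coefficients satisfy $\alpha(k)\le C\exp(-k^c)$ for some $c,C>0$.

**Example 1.** Both assumptions hold in the following cases, provided that the long-run covariance $\Sigma$ is non-singular.

1. *I.i.d. data with $\mathbb Ee^{c|x_1|}<\infty$ for some $c>0$.* Zaitsev (1998) gives a coupling whose error exceeds $C\log n+u$ with probability at most $Ce^{-c'u}$. This covers Poisson and binomial data, and the statistic $(y_t,y_t^2)$ for Gaussian $y_t$.
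2. *Stationary causal vector ARMA processes whose i.i.d. innovations have a density and an exponential moment.* Here $S_t-t\bar x$ is a random walk plus the difference of two terms of a stationary sequence with an exponential moment, so the same coupling applies. Mixing is geometric (Mokkadem, 1988).
3. *Stationary hidden Markov models with a finite, irreducible, aperiodic chain and emissions having exponential moments.* After the first visit to a fixed state, the sums regenerate with exponentially integrable cycles. Theorem 1 of Bashtova and Shashkin (2022) then gives the bound in case 1.

Some non-degeneracy is needed. If $x_t=e_t-e_{t-1}$, with the $e_t$ independent and uniform on a circle, then the stream is bounded and 1-dependent, but $V_n=n+1$.

## 3 On the Number of Changepoint Candidates

### 3.1 A bound that survives arbitrary perturbations

Our first result covers every sequence whose sums stay near a Brownian path, even one chosen after seeing that path.

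**Theorem 1.** Let $B$ be a standard Brownian motion in $\mathbb R^p$. There is a constant $C=C(p)$ such that the following holds with probability $1-\mathcal O(n^{-K})$ for every $K$. For all $\Delta\ge\log n$ and all sequences with $\max_{t\le n}|S_t-B_t|\le\Delta$,
$$\max_{0\le n_1<n_2\le n}V[n_1,n_2]\le C\Delta^2\log^{3p+5}n.$$

An invertible affine transformation of the $x_t$ does not change which indices are vertices. Under Assumption 1 there is thus a constant $c_0$ such that
$$\mathbb E(V_n^q)\le C_q\log^{c_0q}n\qquad(q\ge1,\ n\ge2).\tag{1}$$

### 3.2 A universal limit law

For a unit vector $\mu$ and $s\in\mathbb Z$, let $M_s(\mu)$ be the number of vertices in $[2^s,2^{s+1})$ of the least concave majorant of $t\mapsto\langle\mu,B_t\rangle$ on $[0,\infty)$. With $d\mu$ the uniform probability measure on the sphere, define
$$Z_s=\int M_s(\mu)\,d\mu,\qquad\gamma_p=\sum_{s\in\mathbb Z}\operatorname{Cov}(Z_0,Z_s),\qquad\sigma_p^2=\frac{8\gamma_p}{(2p-1)\,((p-1)!)^2\log2}.$$

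**Theorem 2.** Fix $p\ge1$. Then $0<\sigma_p<\infty$. Under Assumptions 1 and 2, for every $\varepsilon>0$,
$$\mathbb E(V_n)=\frac2{p!}\log^pn+\mathcal O(\log^{p-1+\varepsilon}n),$$
and
$$\frac{V_n-\frac2{p!}\log^pn}{\log^{p-1/2}n}\ \xrightarrow{\ d\ }\ \mathcal N(0,\sigma_p^2).$$

To this order, autocorrelated counts need the same storage as independent Gaussian observations. The result does not follow from a functional central limit theorem. An arbitrarily small perturbation of a path can change its number of vertices, and the vertices are spread over all scales.

The proof has three steps.

1. **Local bounds.** Fix a direction up to an angle of about $1/\log n$. The vertices it supports are near-maxima of a one-dimensional Brownian motion, and a renewal argument shows that each dyadic window contains few of them.
2. **Universality.** Cut time into short blocks. Away from the ends and the middle of the sample, the same blocks carry vertices for the stream and for its Brownian approximation. By mixing, few blocks carry more than one.
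3. **Fluctuations.** The window $[2^s,2^{s+1}]$ contains about $w_sZ_s$ vertices, where
$$w_s=\frac{2(s\log2)^{p-1}}{(p-1)!}.$$
We prove this as a lower bound. The formula for the Gaussian mean then shows that little has been missed.

## 4 Provably Quasi-Linear Online Algorithms

We count exact arithmetic operations, and treat one evaluation of the test statistic at a candidate as having constant cost. For fixed $p$, the vertices among $k$ points can be found in $\mathcal O(k^2)$ operations, using one linear program per point (Megiddo, 1984). Any routine that returns the vertices in polynomial time is enough below.

MdFOCuS appends each new index to a list. It reduces the list to its hull vertices whenever the length passes a limit, and that limit is an affine function of the length after the previous reduction.

**Corollary 1.** Fix $p$, and suppose that the data consist of a fixed number of segments, each the start of a stream satisfying Assumption 1. There is a constant $C$ such that, with probability $1-\mathcal O(n^{-K})$ for every $K$, MdFOCuS uses at most $\log^Cn$ memory and time at each of its first $n$ iterations.

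A natural benchmark is an oracle that is given the vertices and only evaluates the statistic at them. A small change to the dyadic algorithm of Pishchagina et al. (2025) matches it.

Fix a large constant $A$. For $2^j\le t<2^{j+1}$ and $j\ge1$, let $b_j$ be the largest power of two not exceeding $\min(2^j,j^A)$. Let $t'$ be the largest multiple of $b_j$ not exceeding $t$. Store the vertices for $[0,t']$, and those for each block in the dyadic decomposition of $(t',t]$. Merge two blocks when their lengths agree, and merge a block of length $b_j$ into the first list.

**Corollary 2.** Fix $p$. Under Assumptions 1 and 2, and for $A$ large enough, this algorithm spends $\mathcal O(n)$ expected time on hull computations over $n$ observations. Its expected number of evaluations of the statistic is $(\frac2{p!}+o(1))\,n\log^pn$, as for the oracle.

## 5 Discussion

The $\log^pn$ law for changepoint candidates was known as a consequence of exchangeability. We have shown that it holds, with the same constant and with universal Gaussian fluctuations, for rapidly mixing streams that are close to Brownian motion.

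Our results are asymptotic for fixed $p$, and the errors decay only as powers of $\log n$. We have no closed form for $\sigma_p$. Theorem 2 does not cover heavy tails or long memory, although Theorem 1 gives a bound whenever some Brownian coupling is available.

# Supplementary Material

## A Notation

We take $n$ large and set
$$L=\log n,\qquad\ell=\lceil(\log L)^2\rceil,\qquad R=2^\ell.$$
Constants $c,C$ may change from line to line. An event holds *w.h.p.* if it fails with probability $\mathcal O(L^{-K})$ for every $K$. It holds *w.v.h.p.* if it fails with probability $\mathcal O(n^{-K})$ for every $K$. Note that $e^{-c\ell}$ and $R^{-c}$ are $\mathcal O(L^{-K})$.

We write $u\lesssim v$ if $u\le C_\varepsilon L^\varepsilon v$ for every $\varepsilon>0$. For random $u$, "$u\lesssim v$ w.h.p." refers to each fixed $\varepsilon$. Estimates are uniform in the windows, grids and directions involved. The counts whose moments we take have fourth moments at most $L^C$, by (1) and Lemmas 2 and 5. Exceptional events therefore contribute $\mathcal O(L^{-K})$ to their first two moments, and we omit these terms.

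The event
$$\Omega=\{|B_u-B_t|\le L\sqrt{1+|u-t|}\text{ for all }t,u\in[0,n]\}$$
holds w.v.h.p. For a unit vector $\mu$ and $\lambda\in\mathbb R$, put
$$f_{\mu,\lambda}(t)=\langle\mu,B_t\rangle-\lambda t.$$

The *window* of scale $T\le2n/5$ is $W=[T,2T]$, and $W^+=[T/2,5T/2]$. A time $t\in W$ is *$r$-extreme in direction $(\mu,\lambda)$* if
$$f_{\mu,\lambda}(t)\ge\max_{W^+}f_{\mu,\lambda}-\sqrt r.$$
The *$r$-blocks* are the closed intervals of a grid of mesh $r$, with any fixed offset.

We interpolate $S$ linearly. A vertex other than the first or last point maximises a linear functional with non-zero spatial part. Hence, if $|S-B|\le\Delta$ on $[0,n]$, every vertex in $W$ is $4\Delta^2$-extreme.

## B Peaks of a One-Dimensional Brownian Motion

Let $y\ge1$ and $H\ge e^2r$, and set
$$\psi(v)=y\sqrt r+\frac{\sqrt v}{\log(H/r)}+\frac v{\sqrt H}.$$
An $r$-block $[i_-,i_+]$ is a *$(y,H)$-peak* of a function $X$ if
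$$X_{i_++v}-X_{i_+}\le\psi(v)\quad\text{and}\quad X_{i_--v}-X_{i_-}\le\psi(v)\qquad(0\le v\le H).$$
These two one-sided conditions involve only increments outside the block.

**Lemma 1.** Let $X=\langle\nu,B\rangle$ and $X'=\langle\nu',B\rangle$ for unit vectors $\nu,\nu'$.

(a) Each one-sided condition holds for $X$ with probability at most $Cy\sqrt{r/H}$.

(b) The number $N$ of peaks of $X$ inside a given interval of length $H$ satisfies $\mathbb P(N\ge u)\le2e^{-cu/y^3}$.

(c) If the angle between $\nu$ and $\nu'$ is at least $\theta\in(0,1]$, a given block is a peak of both $X$ and $X'$ with probability at most
$$Cy^4\log^8(H/r)\,(r/H)^{1+\theta/\pi}.$$

Part (c) quantifies the classical argument excluding two-sided cone points (Burdzy, 1985; Shimura, 1985).

*Proof.* By scaling, take $r=1$.

We first remove the square-root term. We have $\sqrt v\le1+k(v)$, where $k(v)=\sqrt{1+v}-1$ and $\int_0^Hk'^2=\frac14\log(1+H)$. By the Cameron–Martin formula and Hölder's inequality with exponent $\log H$, a shift by $Ck/\log H$ turns an event of probability at most $\pi_0$ into one of probability at most $C\pi_0^{1-1/\log H}$. This is at most $C'\pi_0$ when $\pi_0\ge H^{-2}$.

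(a) With $\Phi$ the standard normal distribution function, and $y',\beta>0$,
$$\mathbb P(X_u\le y'+\beta u,\ u\le v)=\Phi\Big(\frac{\beta v+y'}{\sqrt v}\Big)-e^{-2y'\beta}\Phi\Big(\frac{\beta v-y'}{\sqrt v}\Big)\le\frac{y'}{\sqrt v}+2y'\beta.$$
Taking $y'=y+1$ and $\beta=H^{-1/2}$, and restoring the square-root term, gives
$$\mathbb P(X_u\le\psi(u),\ u\le v)\le Cy/\sqrt v\qquad(1\le v\le H).\tag{2}$$

(b) Suppose that two peaks are separated by a gap of length $v\ge3$. The first third of the gap satisfies the event in (2), and so does the last third read backwards. The increment over the whole gap has modulus at most $\psi(v)$. Given the outer thirds, this has probability at most $C\psi(v)/\sqrt v$. Summing over the possible gaps gives at most
$$3+C\sum_{3\le v\le H}\frac{y^2\psi(v)}{v^{3/2}}\le Cy^3.$$

For $q$ peaks, the $q-1$ gaps and the two outer sides involve disjoint increments. Therefore
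$$\mathbb E\binom Nq\le H\cdot\frac{Cy^2}H\cdot(Cy^3)^{q-1}\le(Cy^3)^q.$$
Hence $\mathbb E(1+z)^N\le2$ for $z=1/(2Cy^3)$, which gives (b).

(c) By Slepian's inequality, we may replace the pair by projections of a planar Brownian motion at angle exactly $\theta$. Restrict to $v\le H/\log^2H$, where $\psi(v)\le y+2\sqrt v/\log H$. Remove the last term by a shift along the bisector. The motion must then stay in a wedge of opening $\pi-\theta$, starting within $Cy$ of its apex.

Let $\kappa=\pi/(\pi-\theta)\in[1+\theta/\pi,2]$ and $\rho=\sqrt H/\log^2H$. The conformal map $z\mapsto z^\kappa$ shows that the motion reaches distance $\rho$ from the apex before leaving the wedge with probability at most $C(y/\rho)^\kappa$. It fails to reach that distance in the available time with probability at most $Ce^{-c\log^2H}$. Each side of the block thus costs at most $C(y\log^2H)^2H^{-\kappa/2}$, and the two sides are independent. ∎

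## C Proof of Theorem 1

**Lemma 2.** Let $r\ge1$. W.v.h.p., at most $CL^{3p+4}$ of the $r$-blocks contain an $r$-extreme time of $W$. A given block does so with probability at most $L^Cr/T$.

*Proof.* This is trivial if $T\le CL^2r$, so assume otherwise. Work on $\Omega$, and let $t\in I$ be $r$-extreme in direction $(\mu,\lambda)$. Comparing $t$ with $t\pm T/2$ gives $|\lambda|\le CL/\sqrt T$.

Choose $\nu_0$ within $L^{-3}$ of $\mu$, from a fixed net of size $\mathcal O(L^{3(p-1)})$. For $u\in W^+\setminus I$, let $e$ be the nearer endpoint of $I$ and $v=|u-e|$. Then
$$\langle\nu_0,B_u-B_e\rangle\le\sqrt r+|\lambda|(v+r)+|B_t-B_e|+L^{-2}\sqrt{1+v}.\tag{3}$$
So $I$ is a $(CL,\,cT/L^2)$-peak of $\langle\nu_0,B\rangle$. We call this a *crude peak*.

Lemma 1(a) now gives the second claim. For the first, cover the blocks meeting $W$ by $\mathcal O(L^2)$ intervals of length $cT/L^2$. By Lemma 1(b), w.v.h.p. each contains at most $L^5$ crude peaks for each net point. ∎

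To prove Theorem 1, we may assume that $\Delta$ is a power of two and at most $2n$. On $\Omega$, the interpolated sums are within $3\Delta$ of $B$. The interior indices of $[n_1,n_2]$ are covered by $\mathcal O(L)$ windows whose enlargements stay in $[n_1,n_2]$: dyadic windows measured from each end, and the middle third.

Apply Lemma 2 with $r=36\Delta^2$ to the corresponding shifted or reversed Brownian motions. Each block holds at most $r+1$ integers, which gives the stated bound. The events used depend only on $B$, and a union bound over $n_1,n_2,\Delta$ completes the proof. ∎

## D Local Geometry of the Brownian Hull

**Lemma 3.** Let $r\ge1$ and $D=\log(T/r)\ge\ell$. W.h.p., the following hold simultaneously for all $r$-blocks $I$ containing an $r$-extreme time, and all corresponding directions $(\mu,\lambda)$.

(a) For every unit $\nu$ with $|\nu-\mu|\le1/(\ell^2D)$, the block $I$ is an $(\ell^2,T/\ell^4)$-peak of $\langle\nu,B\rangle$.

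(b) Any two directions for the same block satisfy $|\mu-\mu'|\le2\ell/D$.

(c) For every cap of radius $\rho\ge1/D$, the number of blocks with $\mu$ in that cap is $\lesssim(\rho D)^{p-1}$.

(d) If $r=R$ and the grid is integer, the hull of $\{(t,B_t):t\in I\cap\mathbb Z\}$ has $\lesssim1$ vertices.

*Proof.* The event that $I$ is a crude peak for $\nu_0$ is independent of the increments of $B$ in $I$ and of the component $B^\perp$ orthogonal to $\nu_0$. The expected number of crude peaks, over all net points, is at most $L^C$. Gaussian tail bounds over dyadic ranges of $|u-e|$ thus show that, w.h.p., every crude peak satisfies
$$\sup_{t,t'\in I}|B_t-B_{t'}|\le\ell\sqrt r,\qquad|B_u^\perp-B_e^\perp|\le\ell\sqrt{r+|u-e|}\quad(u\in W^+)$$
at both endpoints $e$. The same union bound, with (1) applied to a Gaussian walk of length $R$, proves (d).

W.h.p. $|B|\le\ell\sqrt T$ on $W^+$, and then $|\lambda|\le C\ell/\sqrt T$. Write the vector $\nu$ of (a) as a multiple of $\nu_0$, with coefficient in $[0,1]$, plus an orthogonal vector of length at most $|\nu-\mu|+L^{-3}$. By (3),
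$$\langle\nu,B_u-B_e\rangle\le C\ell\Big(\sqrt r+(|\nu-\mu|+L^{-2})\sqrt v+v/\sqrt T\Big).$$
This proves (a).

Let $\mathcal N$ be a maximal $1/(\ell^2D)$-separated subset of the sphere. If (a) holds and (b) fails, some block is a peak for two points of $\mathcal N$ at angle at least $\ell/D$. By Lemma 1(c), summed over blocks and pairs, this has probability at most $L^Ce^{-c\ell}$.

Finally, Lemma 1(b) shows that w.h.p. each point of $\mathcal N$ has at most $C\ell^{11}$ peaks meeting $W$. Counting the net points near a cap gives (c). ∎

The next lemma says that distant scales do not affect a window. We state it for $T=1$ and use it after Brownian scaling.

**Lemma 4.** For large $k$, there is an event $A_k$ with $\mathbb P(A_k^c)\le Ce^{-ck}$ on which the following holds. Let $J=[2^{-4k},2^{4k}]$ and $f=f_{\mu,\lambda}$. If $t\in[1,2]$ and $f(t)\ge\max_Jf-2^{-k}$, then
$$2^{-k}\le\lambda\le2^k,\qquad f(u)<f(t)-2^{-k}\quad\text{for all }u\ge0\text{ outside }J.$$

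*Proof.* Let $A_k$ be the event that:

- $|B_u|\le(k+|\log_2u|)\sqrt u$ for all $u>0$;
- for every unit $\mu$ there are $t_+\in[2^{k/2},2^k]$ and $t_-\in[2^{-k},2^{-k/2}]$ with $\langle\mu,B_{t_\pm}\rangle\ge\sqrt{t_\pm}$.

Gaussian tail bounds control the first condition. The second holds if the stationary Gaussian autoregression $2^{-j/2}B_{2^j}$ visits, in both ranges of $j$, the unit ball around each of the $2p$ points at distance $2\sqrt p$ along the axes. Its hitting times have exponential tails, so $\mathbb P(A_k^c)\le Ce^{-ck}$.

Comparing $t$ with $t_+$ gives $\lambda(t_+-t)\ge\sqrt{t_+}-2k-3$, so $\lambda\ge2^{-k/2-1}$. Comparing with $t_-$ gives $\lambda\le5k$. It follows that
$$f(t)\ge\sqrt{t_-}-5kt_--2^{-k}\ge2^{-k/2-2}.$$
On the other hand, $f(u)\le5k2^{-2k}$ for $u<2^{-4k}$, and $f(u)<0$ for $u>2^{4k}$. ∎

We also use the theorem of Groeneboom (1983). The lengths $x$ and slopes $\lambda$ of the faces of the Brownian concave majorant on $[0,\infty)$ form a Poisson process with intensity
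$$(2\pi x)^{-1/2}e^{-\lambda^2x/2}\,dx\,d\lambda\qquad(x,\lambda>0).\tag{4}$$
In particular, the slopes have intensity $d\lambda/\lambda$.

Call a vertex $\tau\in[1,2]$ of the majorant of $\langle\mu,B\rangle$ *$\delta$-good* if it is at least $3\delta$ from $1$, $2$ and all other vertices, and if some $\lambda\in\delta\mathbb Z\cap[0,1/\delta]$ satisfies
$$f_{\mu,\lambda}(t)\le f_{\mu,\lambda}(\tau)-\delta|t-\tau|\qquad(t\ge0).\tag{5}$$

**Lemma 5.**

(a) $M_0(\mu)$ and $Z_0$ have exponential tails and mean $\frac12\log2$.

(b) Each is within $Ce^{-ck}$, in mean square, of a function of the increments of $B$ on $[2^{-4k},2^{4k}]$.

(c) The expected number of vertices in $[1,2]$ that are not $\delta$-good is at most $C\delta^c$.

*Proof.* On $A_k$, the count $M_0(\mu)$ is at most the number of slopes in $[2^{-k},2^k]$. That number is Poisson with mean $2k\log2$. This gives the tail bound, which passes to $Z_0$ by Jensen's inequality.

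Pair each face with its right endpoint $\tau$. By scaling, the paired point processes $\{\log\tau\}$ and $\{-2\log\lambda\}$ are jointly stationary, so their intensities agree. The second has intensity $1/2$, which gives the mean.

On $A_k$, the majorant over $[2^{-4k},2^{4k}]$ has the same vertices in $[1,2]$ as the full majorant. Truncate the local count at $k$. Then (a) and the Cauchy–Schwarz inequality give (b).

For (c), take $k=\lfloor\frac14\log_2(1/\delta)\rfloor$. On $A_k$, the slopes adjacent to a vertex in $[1,2]$ lie in $[\delta^{1/4},\delta^{-1/4}]$. A vertex that is not good is then within $3\delta$ of $1$ or $2$, or borders a face shorter than $3\delta$, or has adjacent slopes within $3\delta$ of each other. By (4), the expected numbers are $\mathcal O(\delta)$, $\mathcal O(\delta^{1/4})$ and $\mathcal O(\delta^{3/4})$. Cauchy–Schwarz handles $A_k^c$. ∎

## E Reduction to Brownian Motion

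We now impose Assumptions 1 and 2, and normalise so that $\bar x=0$ and $\Sigma=I_p$. W.v.h.p., $|S-B|\le\Delta:=L^{a+2}$ on $[0,n]$. The same holds for the reversed paths $S_n-S_{n-t}$ and $B_n-B_{n-t}$.

Sums over $s$ will run over
$$\ell^2\le s\le\lfloor\log_2n\rfloor-4\ell-2.$$
For such $s$, let $T=2^s$ and $J_s=[2^{-4\ell}T,2^{4\ell}T]$, and cut $W$ into $R$-blocks. Let $N_s$ be the number of vertices of the hull of $P(0),\ldots,P(n)$ with index in $W$. Let $Y_s$ be the number of blocks that contain a maximiser over $J_s$ of some $f_{\mu,\lambda}$. Define $Y_s'$ in the same way from the reversed motion.

The families $(Y_s)$ and $(Y_s')$ use disjoint increments. They are therefore independent, and their common law depends only on $n$ and $p$.

**Proposition 6.** We have
$$\sum_s\mathbb E|N_s-Y_s|\lesssim L^{p-1},\qquad\mathbb E\Big|V_n-\sum_s(Y_s+Y_s')\Big|\lesssim L^{p-1}.$$

*Proof.* **Step 1: the same blocks are occupied.** For a block $I\subset W$, define its margin
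$$\Gamma_I=\sup_{\mu,\lambda}\Big(\max_If_{\mu,\lambda}-\sup_{J_s\setminus I}f_{\mu,\lambda}\Big).$$
If $\Gamma_I<-2\Delta$, then $I$ contains no vertex and is not counted in $Y_s$. If $\Gamma_I>2\Delta$, then $I$ is counted, and some functional $\langle\mu,S_t\rangle-\lambda t$ attains its maximum over $J_s$ only in $I$. By Lemma 4 with $k=\ell$, w.h.p. the same is true over $[0,n]$, so $I$ contains a vertex. We show that w.h.p. no block has $|\Gamma_I|\le2\Delta$.

Condition on $B$ outside the interior of $I$. Then $\Gamma_I$ is a convex function of the Brownian bridge in $I$, and it is 1-Lipschitz in the supremum norm. Write $-d_I\le0$ for its value at the zero bridge, and let $h=R^{2/5}$.

If $d_I<h$ and $|\Gamma_I|\le2\Delta$, an endpoint of $I$ is $4h^2$-extreme. By Lemma 2, the probability that any endpoint is $4h^2$-extreme is at most $L^CR^{-1/5}$. In particular, w.h.p. no endpoint is a vertex.

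If $d_I\ge h$, let $F$ be the conditional distribution function of $\Gamma_I$. It is log-concave, because Gaussian measures are log-concave (Borell, 1974). The small-ball estimate for the bridge gives $F(-h/2)\ge\exp(-CR/h^2)$. Hence
$$F(2\Delta)-F(-3\Delta)\le\log\frac{F(2\Delta)}{F(-3\Delta)}\le\frac{5\Delta}{h/2-3\Delta}\cdot\frac{CR}{h^2}\le C\Delta R^{-1/5}.$$

On $\Omega$, only blocks with $d_I\le5L\sqrt R$ can have $|\Gamma_I|\le2\Delta$, and each of them has a $CL^2R$-extreme endpoint. By Lemma 2, the expected number of such blocks is at most $L^C$. The total probability is thus at most $L^CR^{-1/5}+\mathcal O(n^{-K})$.

It follows that, w.h.p., $N_s-Y_s$ is non-negative and at most the number of pairs of vertices sharing a block.

**Step 2: few vertices share a block.** Let $\tau<\tau'$ be vertices in $I$, with directions $(\mu,\lambda)$ and $(\mu',\lambda')$. Both are also vertices of the hull of $I$ alone. The vector $z=(S_{\tau'}-S_\tau)/(\tau'-\tau)$ satisfies
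$$\langle\mu,z\rangle\le\lambda,\qquad\langle\mu',z\rangle\ge\lambda'.\tag{6}$$

Let $\tilde I$ be the union of $I$ and its two neighbours. Apply Lemma 3 with $r=3R$ to the three shifted grids, and write $\mathcal N_s$ for its net. Here $D$ is of order $s$. W.h.p. there is $\nu\in\mathcal N_s$, within $\rho_s=3\ell/D$ of both $\mu$ and $\mu'$, for which the following event occurs:
$$O(I,\nu)=\{\tilde I\text{ is a }(2\ell^2,T/\ell^4)\text{-peak of }\langle\nu,S\rangle\}.$$

By Lemma 4, w.h.p. $\lambda\sqrt T$ and $\lambda'\sqrt T$ lie in $[2^{-\ell},2^\ell]$. If $|\langle\nu,z\rangle|>2\rho_s|z|$, the two inner products in (6) have the same sign, which is positive, and they lie between $\rho_s|z|$ and $|z|$. Therefore $z\ne0$, and
$$|\langle\nu,z\rangle|\le2\rho_s|z|\qquad\text{or}\qquad2^{-\ell}\le2^{s/2}|z|\le2^\ell L.\tag{7}$$

For fixed $z\neq0$, the first alternative holds for $\lesssim s^{p-2}$ points of $\mathcal N_s$. The second holds for $\mathcal O(\ell)$ values of $s$. So (7) holds for $\lesssim L^{p-1}$ pairs $(s,\nu)$ in total.

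Let $K(I,s,\nu)$ count the pairs of vertices of the hull of $I$ whose vector $z$ is non-zero and satisfies (7). It is at most $(R+1)^2$, and it depends on observations separated by $R$ steps from those defining $O(I,\nu)$. By the coupling and Lemma 1(a), each side of $O(I,\nu)$ has probability $\lesssim\sqrt{R/T}$. Two applications of the mixing inequality, and stationarity, give
$$\mathbb E\big[K(I,s,\nu)\mathbf 1_{O(I,\nu)}\big]\lesssim\frac RT\,\mathbb EK([0,R],s,\nu)+R^2\alpha(R).$$
The last term is smaller than any power of $1/n$. Summing over $I$, $\nu$ and $s$, and using (1), we obtain
$$\sum_s\mathbb E|N_s-Y_s|\lesssim L^{p-1}\,\mathbb E(V_R^2)\lesssim L^{p-1}.$$

**Step 3: the remaining indices.** Steps 1 and 2 also apply after time reversal. By (1), the first and last $2^{\ell^2}$ indices contribute $\lesssim1$ vertices in expectation. The remaining middle range is covered by $\mathcal O(\ell)$ windows. In each, w.h.p. the number of vertices is at most $\sum_{I,\nu}\mathbf 1_{O(I,\nu)}V[I]$, where $V[I]$ is the vertex count of $I$ alone. The same mixing argument bounds its mean by $\lesssim L^{p-1}$. ∎

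For the Gaussian walk $S_t=B_t$, Theorem 1.2 of Kabluchko et al. (2017) gives
$$\mathbb E(V_n)=2\sum_{0\le j\le p/2}e_{p-2j}\big(1,\tfrac12,\ldots,\tfrac1n\big)=\frac2{p!}L^p+\mathcal O(L^{p-1}),$$
where $e_k$ is the elementary symmetric polynomial of degree $k$. Applying Proposition 6 to this walk yields
$$\Big|\sum_s\mathbb EY_s-\frac{L^p}{p!}\Big|\lesssim L^{p-1}.\tag{8}$$
Applying it again to the given stream proves the statement on the mean in Theorem 2.

## F Counting Vertices Through Univariate Projections

In this section $S_t=B_t$ at integer times, and $s\ge\sqrt L$.

### F.1 Facets of a projected hull

Suppose that $p\ge2$. For a $(p-1)$-simplex $F$, let $\varphi(F)$ be the sum of its solid angles at its vertices, with the full angle equal to one. We need two facts about angle sums; see Perles and Shephard (1967) for the general theory.

(i) *At a vertex of a convex polytope in $\mathbb R^p$, the angles of the incident facets sum to at most one.* A generic two-dimensional plane through the vertex meets the boundary of the tangent cone in at most two rays, and meets a hyperplane through the vertex in exactly two. Crofton's formula gives the claim.

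(ii) *For linearly independent $\xi_1,\ldots,\xi_{p-1}$, the values of $\varphi$ sum to one over the $(p-1)!$ simplices having these vectors, in some order, as successive edges.* The lattice translates of these simplices tile their span, and the sum is the total angle at one lattice point.

Set
$$m=\lceil\sqrt s\,\rceil,\qquad r=2^{-m}T,\qquad G=2^{-4m}T.$$
Cut $W^+$ into $r$-blocks, and let $\mathcal G$ be generated by the values of $B$ at their endpoints. Given $\mathcal G$, the bridges in the blocks are independent. W.v.h.p. they are all bounded by $L\sqrt r$.

Fix $b\in\mathbb R^p$ with $|b|\le L/\sqrt T$. The hull of $\{B_t-tb:t\in W^+\cap\mathbb Z\}$ is almost surely simplicial. Call a facet *short* if its indices $t_1<\cdots<t_p$ lie in one block of $W$, with successive gaps at most $G$. For a Borel subset $U$ of the sphere, of measure $|U|$, let $\Psi(b,U)$ be the sum of $\varphi(F)$ over the short facets with outer normal in $U$. By (i), it is at most the number of vertices of these facets.

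A block *competes* for $\mu$ if, at one of its endpoints, $\langle\mu,B_t-tb\rangle$ is within $L\sqrt r$ of its maximum over all endpoints. When the bridges are bounded, every maximiser lies in a competing block. Let $E(b,U)\in\mathcal G$ be the event that all blocks competing for some $\mu\in U$ lie in $W$.

**Lemma 7.** If $U$ has diameter at most $s^{-1/4}$, then
$$\mathbb E\big[(w_s|U|-\Psi(b,U))^+\,\mathbf 1_{E(b,U)}\big]\lesssim s^{3(p-1)/4-1/8}.$$

*Proof.* **Conditional mean.** We adapt the cyclic shift argument of Barndorff-Nielsen and Baxter (1963).

Fix a block $I\subset W$ and gaps $g=(g_1,\ldots,g_{p-1})$ with sum $|g|$. Given $\mathcal G$ and the other blocks, the increments in $I$ are exchangeable. Split its last $|g|$ increments into successive groups of sizes $g_j$, with sums $\xi_j$. Call the path formed by its first $r-|g|$ increments the *reduced block*. Say that it *wins* in direction $\mu$ if its maximum in that direction is at least every value at an integer time of $W^+\setminus I$.

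The conditional mean contribution of facets in $I$ with gaps $g$ is at least
$$\frac1{\prod_jg_j}\,\mathbb E\Big[\varphi(\xi)\sum_{\mu\perp\xi}\mathbf 1\{\mu\in U,\text{ the reduced block wins in direction }\mu\}\,\Big|\,\mathcal G\Big],\tag{9}$$
where the sum is over the two unit normals.

To see this, fix $t_1$ and move the increments between $t_1$ and $t_p$ to the end of the block. They have zero sum in direction $\mu$. The facet condition then says that the reduced block wins at $t_1$, and that each group has non-positive partial sums in direction $\mu$. At least one of the $g_j$ cyclic shifts of group $j$ has the latter property, and these shifts affect nothing else. Summing over $t_1$ gives (9).

We may assume that the increment $z$ of $B_t-tb$ over each block satisfies $|z|\le CL\sqrt r$. Let $\phi_v$ be the density of $\mathcal N(0,vI_p)$. Relative to independent $\mathcal N(0,g_jI_p)$ vectors, the conditional density of $\xi$ is
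$$\phi_{r-|g|}\Big(z-\sum_j\xi_j\Big)\Big/\phi_r(z).$$
The total variation distance between the two laws is therefore at most $L^C\sqrt{G/r}=L^C2^{-3m/2}$.

Put $h=L^2\sqrt G$. For a fixed direction $\mu$, let $\pi_I(\mu)$ be the probability, given $\mathcal G$, that the full block $I$ beats all other integer times of $W^+$ by more than $h$.

Given $\mathcal G$ and $\xi$, the reduced block is a linear function plus a bridge independent of both. Use this bridge to build a full block with fresh final increments. If $|\sum_j\xi_j|\le L\sqrt G$, then w.v.h.p. the maxima of the two paths differ by less than $h$ in every direction. The reduced block thus wins in direction $\mu$ with conditional probability at least $\pi_I(\mu)-\mathcal O(n^{-K})$.

For independent centred Gaussian $\xi_j$, the normal line is uniform and independent of $\varphi(\xi)$. By (ii) and symmetry in $g$,
$$2\sum_{g}\frac{\mathbb E\varphi(\xi)}{\prod_jg_j}=\frac2{(p-1)!}\Big(\sum_{j\le G}\frac1j\Big)^{p-1}=w_s\big(1+\mathcal O(m/s)\big).$$
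Summing (9) over $g$ and the $2^m$ blocks gives
$$\mathbb E[\Psi(b,U)\mid\mathcal G]\ge w_s\big(1-\mathcal O(m/s)\big)\int_U\sum_{I\subset W}\pi_I(\mu)\,d\mu-L^C2^{-m/2}.\tag{10}$$

It remains to exclude near ties. Fix $\mu$ and an endpoint $e\in W$. Measured from the value at $e$, the maxima of $\langle\mu,B_t-tb\rangle$ on $[T/2,e]$ and $[e,5T/2]$ are independent. Each is the maximum of a Brownian motion with drift at most $L/\sqrt T$ in modulus, over a time at least $T/2$, so its density is at most $CL/\sqrt T$. The probability that they are within $2h$ of each other for some $e$ is thus at most $L^C2^{-m}$.

Otherwise, on $\Omega$, the block containing the maximum wins by more than $h$. Hence, on $E(b,U)$, the integral in (10) falls short of $|U|$ by a quantity whose mean is at most $L^C2^{-m}+\mathcal O(n^{-K})$. Since $w_s|U|\,m/s=\mathcal O(s^{3(p-1)/4-1/2})$, the conditional mean has the required accuracy.

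**Conditional variance.** Condition also on every bridge being bounded by $L\sqrt r$. The bridges remain independent, and the means change negligibly because $\Psi\le n+1$.

Use a maximal $s^{-1/2}$-separated net to split $U$ into $\mathcal O(s^{(p-1)/4})$ cells $U'$. Each $\Psi(b,U')$ depends only on the bridges of the blocks competing for a direction in $U'$. Cells with no competing block in common therefore have zero conditional covariance.

On $E(b,U)$, every competing block has an $r^*$-extreme endpoint, where $r^*$ is the least power of two above $4L^2r$. By Lemma 3(b) at mesh $r^*$, w.h.p. two cells that share a block are at distance $\lesssim s^{-1/2}$. Each cell thus has $\lesssim1$ such neighbours. By Lemma 3(c,d) at mesh $R$, we also have $\Psi(b,U')\lesssim s^{(p-1)/2}$ w.h.p.

Bounding each remaining covariance by the mean of the product gives
$$\mathbb E\big[\operatorname{Var}(\Psi(b,U)\mid\mathcal G)\,\mathbf 1_{E(b,U)}\big]\lesssim s^{5(p-1)/4}.$$
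Its square root is $\lesssim s^{3(p-1)/4-1/8}$, which completes the proof. ∎

### F.2 A lower bound for each window

**Proposition 8.** For every $p\ge1$ there is $c>0$ such that $\mathbb E(w_sZ_s-N_s)^+\lesssim s^{p-1-c}$.

*Proof.* Choose $\mathcal O(s^{(p-1)/4})$ subsets $U$ of the sphere, of diameter at most $s^{-1/4}$ and at mutual distance at least $s^{-1/2}$, which cover all but a fraction $\mathcal O(s^{-1/4})$. Slightly shrunken cells of a grid on the surface of a cube, projected radially, will do. For $p=1$, take the two points. Pick any $\mu_U\in U$, and put $\delta=s^{-1/20}$.

Measure time in units of $T$ and space in units of $\sqrt T$. W.h.p. $|B_t|\le\ell(1+t)$ for all $t\ge0$. Let $\tau$ be a $\delta$-good vertex for $\mu_U$, with slope $\lambda$ as in (5), and set $b=\lambda\mu_U$. For $\mu\in U$,
$$|\langle\mu-\mu_U,B_t-tb\rangle|\le2\delta^4(1+t).$$
Together with (5), this gives
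$$\langle\mu,B_t-tb\rangle\le\langle\mu,B_\tau-\tau b\rangle-\delta^2/2\qquad(t\ge0,\ |t-\tau|\ge\delta).$$

In these units, the competition tolerance and the discretisation error are $o(\delta^2)$. Hence $E(b,U)$ holds. Moreover, the indices of a short facet with normal in $U$ lie within $\delta$ of $\tau$, and they are exactly the maximisers of a linear functional over $P(0),\ldots,P(n)$. The corresponding points are affinely independent, so they are vertices counted by $N_s$.

The pair $(U,\tau)$ thus supplies at least $\Psi(b,U)$ vertices. When $p=1$ it supplies one maximiser, and $w_s|U|=1$.

For the same $U$, different good vertices supply disjoint sets of indices. By Lemma 3(b) at mesh $R$, w.h.p. different sets $U$ also supply disjoint sets. Let $M^{\rm good}(\mu)$ be the number of good vertices. Summing the errors of Lemma 7 over all $U$ and all $\mathcal O(\delta^{-2})$ grid slopes, we get
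$$\mathbb E\Big(w_s\sum_U|U|\,M^{\rm good}(\mu_U)-N_s\Big)^+\lesssim s^{p-1-1/40}.$$

This holds for every choice of the $\mu_U$. Average over independent uniform choices, using Jensen's inequality. Lemma 5(a,c) then accounts for the uncovered directions and for the vertices that are not good. ∎

## G Proof of Theorem 2

**Replacing $Y_s$ by $w_sZ_s$.** Let $Q_s=Y_s-w_sZ_s$. By Lemma 5(a),
$$\sum_sw_s\mathbb EZ_s=\frac{L^p}{p!}+\mathcal O(\ell^{C}L^{p-1}).$$
With (8), this gives $|\sum_s\mathbb EQ_s|\lesssim L^{p-1}$.

Propositions 6 and 8, applied to the Gaussian walk, give $\sum_s\mathbb EQ_s^-\lesssim L^{p-c}$ for some $c\in(0,1/2]$. Here the terms with $s<\sqrt L$ contribute only $\mathcal O(L^{p/2})$. Since $|Q_s|=Q_s+2Q_s^-$, we deduce that
$$\sum_s\mathbb E|Q_s|\lesssim L^{p-c}.$$

By Lemmas 3(c) and 5(a), $|Q_s|\lesssim L^{p-1}$ w.h.p. Hence $\sum_s\mathbb EQ_s^2\lesssim L^{2p-1-c}$.

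The variable $Y_s$ depends only on the increments in $J_s$. By Lemma 5(b), so does $Z_s$, up to an error $\mathcal O(L^{-K})$ in mean square. Covariances with $|s-s'|\ge8\ell$ are therefore negligible, and
$$\operatorname{Var}\Big(\sum_sQ_s\Big)\lesssim L^{2p-1-c}.$$
We conclude that
$$\sum_sY_s-\frac{L^p}{p!}=\sum_sw_s(Z_s-\mathbb EZ_s)+o_{\mathbb P}(L^{p-1/2}).\tag{11}$$

**Asymptotic normality.** The rescaled increments of $B$ on the intervals $[2^j,2^{j+1}]$, $j\in\mathbb Z$, form an i.i.d. sequence that determines $B$. Let $\Theta$ be its shift and $(\mathcal F_j)$ its filtration, so that $Z_s=Z_0\circ\Theta^s$.

The exponential approximation in Lemma 5(b) gives the martingale–coboundary decomposition (Gordin, 1969; Volný, 1993)
$$Z_0-\mathbb EZ_0=\chi+h-h\circ\Theta,\qquad\chi=\sum_{s\in\mathbb Z}\big(\mathbb E[Z_s\mid\mathcal F_0]-\mathbb E[Z_s\mid\mathcal F_{-1}]\big).$$
Here $h$ is square integrable and $\mathbb E\chi^2=\gamma_p<\infty$.

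The weights $w_s$ are monotone, so summation by parts shows that the coboundary contributes $\mathcal O_{\mathbb P}(L^{p-1})$ to (11). Also,
$$\sum_sw_s^2\sim\frac{4L^{2p-1}}{(2p-1)((p-1)!)^2\log2},\qquad\max_sw_s^2=o\Big(\sum_sw_s^2\Big).$$
For the martingale $\sum_sw_s\,\chi\circ\Theta^s$, stationarity gives Lindeberg's condition. The ergodic theorem and summation by parts give convergence of the normalised conditional variance.

By the martingale central limit theorem, (11) divided by $L^{p-1/2}$ tends to $\mathcal N(0,\sigma_p^2/2)$. Adding the independent copy $\sum_sY_s'$ and using Proposition 6 gives the limit in Theorem 2.

**Positivity of the variance.** The same decomposition holds for the count $M_0(X)$ of a one-dimensional Brownian motion $X$. Call its martingale part $\chi_1(X)$. Since $\langle\mu,B\rangle$ is independent of the orthogonal component of $B$,
$$\chi=\int\chi_1(\langle\mu,B\rangle)\,d\mu.$$
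Let $v_k\ge0$ be the squared norm of the $k$th Wiener chaos component of $\chi_1$. Mehler's formula gives
$$\gamma_p=\sum_{k\ge1}v_k\iint\langle\mu,\mu'\rangle^k\,d\mu\,d\mu'.$$
The integrals vanish for odd $k$ and are positive for even $k$.

If $\gamma_p=0$, then $\chi_1(X)+\chi_1(-X)=0$. For some real function $h_1$ we would then have
$$M_0(X)+M_0(-X)-\log2=h_1-h_1\circ\Theta.$$
We rule this out by the argument that links bounded fluctuations to periodicity (see Aizenman et al., 2001). The counts are integers, so $e^{2\pi ih_1}$ would be an eigenfunction of $\Theta$ with eigenvalue $e^{2\pi i\log2}\ne1$. The shift of an i.i.d. sequence is mixing and has no such eigenfunction. Hence $\gamma_p>0$. ∎

## H Proofs of the Corollaries

*Proof of Corollary 1.* A vertex of the hull of a union is a vertex of the hull of one of its parts. Apply Theorem 1 to each segment. W.v.h.p., every hull formed up to time $n$ then has at most $L^C$ vertices. The stored list is bounded by an affine function of this number, and the cost of an iteration is polynomial in the length of the list. ∎

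*Proof of Corollary 2.* By (1) and stationarity, merging two blocks of length $2^q$ has expected cost $\mathcal O((q+1)^C)$. There are at most $n/2^q$ such merges, so their total expected cost over all $q$ is $\mathcal O(n)$.

During $[2^j,2^{j+1})$ there are $2^j/b_j$ merges into the first list, each of expected cost $\mathcal O(j^C)$. For $A\ge C$, these also cost $\mathcal O(n)$ in total.

At time $t$ the lists contain every vertex, and their expected total length is
$$\mathbb E(V_{t'})+\mathcal O\big((\log\log t)^C\big)=\Big(\frac2{p!}+o(1)\Big)\log^pt,$$
by Theorem 2. Summing over $t\le n$ completes the proof. ∎

## References

Aizenman, M., Goldstein, S. and Lebowitz, J. L. (2001). Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems. *J. Stat. Phys.* 103.

Barndorff-Nielsen, O. and Baxter, G. (1963). Combinatorial lemmas in higher dimensions. *Trans. Amer. Math. Soc.* 108.

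Bashtova, E. and Shashkin, A. (2022). Strong Gaussian approximation for cumulative processes. *Stochastic Process. Appl.* 150. arXiv:2006.09583.

Baxter, G. (1961). A combinatorial lemma for complex numbers. *Ann. Math. Statist.* 32.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.

Burdzy, K. (1985). Brownian paths and cones. *Ann. Probab.* 13.

Fan, Y., Fearnhead, P., Eckley, I. A. and Romano, G. (2026). An efficient likelihood ratio test for online changepoint detection in the presence of autocorrelation. arXiv:2607.16106.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10.

Groeneboom, P. (1983). The concave majorant of Brownian motion. *Ann. Probab.* 11.

Kabluchko, Z. (2026). Asymptotic non-absorption probabilities for convex hulls of symmetric random walks. arXiv:2612.39201.

Kabluchko, Z., Vysotsky, V. and Zaporozhets, D. (2017). Convex hulls of random walks: expected number of faces and face probabilities. *Adv. Math.* 320.

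Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. *J. ACM* 31.

Mokkadem, A. (1988). Mixing properties of ARMA processes. *Stochastic Process. Appl.* 29.

*On the number of edges of the convex hull of a planar random walk without the general position assumption* (2026). arXiv:2612.14143.

Perles, M. A. and Shephard, G. C. (1967). Angle sums of convex polytopes. *Math. Scand.* 21.

Pishchagina, L., Romano, G., Fearnhead, P., Runge, V. and Rigaill, G. (2025). Online multivariate changepoint detection: leveraging links with computational geometry. *J. R. Stat. Soc. B*. arXiv:2311.01174.

Romano, G., Eckley, I. A., Fearnhead, P. and Rigaill, G. (2023). Fast online changepoint detection via functional pruning CUSUM statistics. *J. Mach. Learn. Res.* 24.

Romano, G., Ward, K., Fan, Y., Rigaill, G., Runge, V., Eckley, I. A. and Fearnhead, P. (2026). focus and focus-cpt: fast online changepoint detection in R and Python. arXiv:2607.19961.

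Shimura, M. (1985). Excursions in a cone for two-dimensional Brownian motion. *J. Math. Kyoto Univ.* 25.

Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. *Math. Scand.* 2.

Steele, J. M. (2002). The Bohnenblust–Spitzer algorithm and its applications. *J. Comput. Appl. Math.* 142.

Volný, D. (1993). Approximating martingales and the central limit theorem for strictly stationary processes. *Stochastic Process. Appl.* 44.

Wade, A. R. and Xu, C. (2015). Convex hulls of random walks and their scaling limits. *Stochastic Process. Appl.* 125.

Zaitsev, A. Yu. (1998). Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM Probab. Stat.* 2.
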